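# Open Argmin Mappings and the Number of Indices in the KKT Conditions of Convex Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex semi-infinite programs in $\mathbb R^n$, with a compact metric index set $T$, under continuous perturbations of the right-hand side. The extended Nürnberger condition (ENC) requires a Slater point and $n$ indices in the KKT conditions. By results of Cánovas et al., it makes the argmin mapping locally single-valued and open. We ask how many KKT indices a locally single-valued open argmin mapping actually needs. We prove that these two properties imply ENC for all convex programs indexed by $T$ if and only if every continuous real function on $T$ has a dense set of local minimizers. For affine constraints indexed by an interval, the least number of KKT indices can be any integer between $(n+1)/3$ and $n$, and no other. For nonlinear constraints on an interval, or affine constraints on a disc, one index can suffice in every dimension. For differentiable constraints and arbitrary $T$, ENC holds exactly when the argmin mapping is locally single-valued, open and Lipschitz.

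**Keywords** Convex semi-infinite programming · KKT conditions · Open mappings · Nürnberger condition · Common supporting hyperplanes

## 1 Introduction

The subject of this paper is the *openness* of the optimal set mapping: points close to an optimal solution should be optimal for close parameters. We work with the problem

$$\mathrm P(c,b)\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ t\in T. \tag{1}$$

Here $x,c\in\mathbb R^n$ with $n\ge1$, and $T$ is a compact metric space. The functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, $(t,x)\mapsto g_t(x)$ is continuous, and $b\in C(T,\mathbb R)$. We use the Euclidean norm in $\mathbb R^n$ and the supremum norm in $C(T,\mathbb R)$.

The optimal set of (1) is denoted by $\mathcal F^*(c,b)$. We absorb the nominal value of $c$ into $f$ and, as in [1], write $\widetilde{\mathcal F}:=\mathcal F^*(0,\cdot)$ and $\widetilde{\mathcal G}:=\widetilde{\mathcal F}^{-1}$.

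**Definition 1.1** *Local uniqueness* (LU) holds at $\bar b$ if $\widetilde{\mathcal F}(b)$ is a singleton $\{x(b)\}$ for all $b$ in an open ball $V$ centered at $\bar b$. *Local openness* (LO) holds at $\bar b$ if, in addition, $V$ can be chosen so that $x(\cdot):V\to\mathbb R^n$ maps open sets onto open sets.

Under LU, let $k(\bar b)\le n$ be the least number of active indices with which the KKT conditions hold at $x(\bar b)$. The *extended Nürnberger condition* (ENC) of [2], which goes back to [3], then reads $k(\bar b)=n$.

ENC is sufficient for the strong Lipschitz stability of $\mathcal F^*$, and for linear programs it is also necessary [2]. For convex programs it is not necessary, and it serves as a hypothesis in the study of the Lipschitz modulus [1, 4]. Cánovas, Hantoute, López and Parra [1] discovered that ENC also makes $\widetilde{\mathcal G}$ lower semicontinuous, and hence yields LO. This suggests the following question, which we have not found in the literature:

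*How small can $k(\bar b)$ be under LO? In particular, when does LO imply ENC?*

The answer depends on the topology of $T$ and on the class of constraints. For $n\ge 2$, we obtain the following.

| Index set | Constraints | Least value of $k(\bar b)$ under LO |
|---|---|---|
| totally disconnected, with at least $n$ points | convex | $n$ |
| interval | affine | $\lceil (n+1)/3\rceil$ |
| interval | convex, real analytic | $1$ |
| disc | affine | $1$ |

Theorem 4.1 determines all the index sets on which LO implies ENC. In spirit it resembles Mairhuber's theorem [5], in which a uniqueness property in approximation restricts the topology of the domain. The factor 3 in the second row may be unexpected, because the usual count of double zeros suggests a factor 2.

The second row rests on a geometric fact (Proposition 5.1). Any $k$ continuous arcs in $\mathbb R^{3k}$ are locally supported, at interior parameter values and from the same side, by one hyperplane through the origin. Common supporting hyperplanes of suitably separated sets are studied in [6, 7]. Those results do not prevent contact at the endpoints of the arcs, which is the difficulty here.

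The paper is organized as follows. Section 2 contains notation and known results. Section 3 characterizes the lower semicontinuity of $\widetilde{\mathcal G}$, under LU, by a first-order condition. Section 4 classifies the index sets, and Sect. 5 treats affine constraints on an interval. Section 6 gives the examples with one index and examines the role of Lipschitz continuity.

## 2 Preliminaries

### 2.1 Notation and Basic Concepts

We write $B_\delta(y)$ and $\overline B_\delta(y)$ for open and closed balls, $|D|$ for cardinality, and $\alpha^+:=\max\{\alpha,0\}$. The convex cone generated by $X$ is $\operatorname{cone}X$. We adopt the conventions $\operatorname{cone}\emptyset=\{0\}$ and $d(\cdot,\emptyset)=+\infty$. Convergence of finite subsets of $T$ refers to the Hausdorff metric, with $\emptyset$ as an isolated point. A function $\varphi$ *touches zero* at $s$ if $\varphi(s)=0$ and $\varphi\ge0$ on a neighborhood of $s$.

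The active set at a feasible point $x$ is $T_b(x):=\{t\mid g_t(x)=b_t\}$. The *Slater constraint qualification* (SCQ) holds at $b$ if some feasible point has an empty active set. For $C\subset T$, put

$$E(C):=\Big\{x\in\mathbb R^n\ \Big|\ \partial f(x)\cap\operatorname{cone}\Big(\bigcup_{t\in C}(-\partial g_t(x))\Big)\ne\emptyset\Big\}.$$

In the terminology of [1], $x\in E(C)$ means that $C$ is a quasi-KKT set at $x$. By Carathéodory's theorem, $E(C)$ is the union of the sets $E(D)$ with $D\subset C$ and $|D|\le n$.

**Lemma 2.1** [1, Lemma 2.1] *Let $x$ be feasible for $b$. If $x\in E(T_b(x))$, then $x\in\widetilde{\mathcal F}(b)$. Under SCQ the converse is also true.*

Under LU we write $\bar x:=x(\bar b)$. Since LU implies SCQ (Lemma 3.1), we can define

$$k(\bar b):=\min\{|D| : D\subset T_{\bar b}(\bar x),\ \bar x\in E(D)\}\le n.$$

The mapping $\widetilde{\mathcal G}$ is *lower semicontinuous* (lsc) at $(\bar x,\bar b)$ if $\widetilde{\mathcal F}$ sends each neighborhood of $\bar b$ onto a neighborhood of $\bar x$. Thus LO amounts to LU together with the lower semicontinuity of $\widetilde{\mathcal G}$ at $(x(b),b)$ for all $b$ near $\bar b$.

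### 2.2 Known Consequences of ENC

ENC holds at $(\bar x,\bar b)$, with $\bar x\in\widetilde{\mathcal F}(\bar b)$, if SCQ holds at $\bar b$ and $\bar x\notin E(D)$ whenever $D\subset T_{\bar b}(\bar x)$ and $|D|<n$.

**Theorem 2.1** *Assume ENC at $(\bar x,\bar b)$. Then:*

(i) [2; see 1, Theorem 2.1] *$\mathcal F^*$ is single-valued and Lipschitz near $(0,\bar b)$, and ENC holds at $(x(b),b)$ for $b$ near $\bar b$.*

(ii) [1, Lemma 3.1] *$\mathcal F^*(c,b)=\mathcal F^*(0,b)$ for $(c,b)$ near $(0,\bar b)$.*

(iii) [1, Theorem 4.3] *$\widetilde{\mathcal G}$ is lsc at $(\bar x,\bar b)$.*

By (i) and (iii), ENC implies LO.

### 2.3 Combinatorial and Topological Tools

Besides Brouwer's fixed point theorem, invariance of domain and Baire's theorem, we use two classical results.

*Rado's theorem* [8]. Let $A_1,\dots,A_k$ be subsets of a finite-dimensional vector space, and let $q\in\mathbb N$. Suppose that $\dim\operatorname{span}\bigcup_{i\in I}A_i\ge q|I|$ for all $I\subset\{1,\dots,k\}$. Then one can choose $q$ vectors from each $A_i$ so that the $qk$ chosen vectors are linearly independent. (Apply the usual version, with $q=1$, to $q$ copies of each set.)

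*The Poincaré–Miranda theorem* [9]. A continuous map $\Lambda:[0,R]^k\to\mathbb R^k$ has a zero if, for each $i$, we have $\Lambda_i\le0$ on the face $\alpha_i=0$ and $\Lambda_i\ge0$ on the face $\alpha_i=R$.

## 3 A First-Order Criterion for Lower Semicontinuity

This section translates openness into properties of the sets $E(C)$. Throughout it, we assume that LU holds on $V=B_{2\delta_0}(\bar b)$. The first lemma is standard.

**Lemma 3.1** *SCQ holds on $V$, and $x(\cdot)$ is continuous on $V$. If $b\in V$ and $N\supset T_b(x(b))$ is open, then $T_{b'}(x(b'))\subset N$ for all $b'$ near $b$.*

*Proof* Fix $b\in V$ and put $x:=x(b)$. For small $\varepsilon>0$, the point $x^0:=x(b-\varepsilon)$ is a Slater point for $b$.

Let $b^r\to b$. For each $\theta\in(0,1)$, the point $x+\theta(x^0-x)$ is feasible for $b^r$ when $r$ is large. Hence $\limsup_r f(x(b^r))\le f(x)$. Suppose that $\|x(b^r)-x\|\ge\eta>0$ along a subsequence, and take $z^r\in[x,x(b^r)]$ with $\|z^r-x\|=\eta$. By convexity, any cluster point of $(z^r)$ is optimal for $b$, which contradicts LU.

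The last assertion follows from the continuity of $x(\cdot)$ and the compactness of $T\setminus N$. □

Next we construct parameters with a prescribed active set, by a variant of the Urysohn argument in [1, Theorem 4.3]. For $\delta>0$, consider the open sets

$$U_\delta:=\{y\mid \max_{t}|g_t(y)-g_t(\bar x)|<\delta\},\qquad W_\delta:=\{t\mid \bar b_t-g_t(\bar x)<\delta\}.$$

For $y\in U_\delta$ and finite $D\subset W_\delta$, define

$$b^\delta(y,D)_t:=g_t(y)+(\bar b_t-g_t(\bar x)-\delta)^++\min\{\delta,d(t,D)\}. \tag{2}$$

This parameter depends continuously on $(y,D)$ and belongs to $B_{2\delta}(\bar b)$. The point $y$ is feasible for it, with active set exactly $D$.

When $\delta=\delta_0$, we simply write $U$, $W$ and $b(y,D)$. For $y\in U$ and finite $D\subset W$, Lemma 2.1 gives

$$y\in E(D)\iff x(b(y,D))=y. \tag{3}$$

**Lemma 3.2** *Let $y\in U$, and let $D,D^r\subset W$ be finite sets with $D^r\to D$.*

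(i) *If $y\in E(D)$, $f(z)\le f(y)$ and $g_t(z)\le g_t(y)$ for all $t\in D$, then $z=y$.*

(ii) *If $y^r\in E(D^r)$ and $y^r\to y$, then $y\in E(D)$.*

(iii) *If $y\in E(D)$, then there are $y^r\in E(D^r)$, for $r$ large, with $y^r\to y$.*

(iv) *If $|D|<n$, then $E(D)\cap U$ has empty interior.*

*Proof* (i) Put $z':=y+\theta(z-y)$ and $b'_t:=\max\{b(y,D)_t,g_t(z')\}$. For small $\theta>0$ we have $b'\in V$. The point $y$ is feasible for $b'$ and $D\subset T_{b'}(y)$, so $y=x(b')$. The point $z'$ is also feasible, and $f(z')\le f(y)$. Hence $z'=y$.

(ii) Pass to the limit in (3), using Lemma 3.1.

(iii) There are $\lambda_t\ge0$ such that $y$ minimizes $f+\sum_{t\in D}\lambda_tg_t$. Take $M>0$ larger than every $\lambda_t$, and consider the exact penalty function

$$P(z):=f(z)+M\sum_{t\in D}(g_t(z)-g_t(y))^+.$$

We have $P(y)=f(y)$ and

$$P(z)\ge f(y)+\sum_{t\in D}(M-\lambda_t)(g_t(z)-g_t(y))^+.$$

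By (i), $y$ is therefore the only minimizer of $P$.

For each $t\in D$, choose $t^r\in D^r$ with $t^r\to t$. Let $P_r$ be obtained from $P$ by replacing $g_t(z)$ with $g_{t^r}(z)$. The convex functions $P_r$ converge to $P$ uniformly on bounded sets. Hence, for large $r$, they have minimizers $y^r$ with $y^r\to y$. The inclusion $0\in\partial P_r(y^r)$ yields $y^r\in E(D^r)$.

(iv) By (i), the continuous map $y\mapsto(g_t(y))_{t\in D}\in\mathbb R^{|D|}$ is injective on $E(D)\cap U$. Apply invariance of domain. □

**Theorem 3.1** *Under LU, the following statements are equivalent:*

(i) *$\widetilde{\mathcal G}$ is lsc at $(\bar x,\bar b)$.*

(ii) *$\bar x\in\operatorname{int}E(N)$ for every open $N\supset T_{\bar b}(\bar x)$.*

(iii) *For every open $N\supset T_{\bar b}(\bar x)$, the only solution of*

$$f'(\bar x;h)\ge0,\qquad g_t'(\bar x;h)\ge0\quad(t\in N) \tag{4}$$

*is $h=0$.*

*Proof* (i)⇒(ii). By Lemmas 3.1 and 2.1, $x(b)\in E(N)$ for all $b$ in a neighborhood of $\bar b$. By (i), these points fill a neighborhood of $\bar x$.

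(ii)⇒(i). For each $\delta>0$, the set $U_\delta\cap E(W_\delta)$ is a neighborhood of $\bar x$. Each of its points $y$ lies in $E(D)$ for some finite $D\subset W_\delta$. Thus $y$ is optimal for $b^\delta(y,D)\in B_{2\delta}(\bar b)$.

(ii)⇒(iii). Let $h$ solve (4). We may assume that $N\subset W$. For small $\tau>0$, the point $y:=\bar x+\tau h$ lies in $U\cap E(D)$ for some finite $D\subset N$. By convexity, $f(\bar x)\le f(y)$ and $g_t(\bar x)\le g_t(y)$ for $t\in D$. Lemma 3.2(i) gives $h=0$.

(iii)⇒(ii). Suppose that $y^r\to\bar x$ and $y^r\notin E(N)$. Choose $u^r\in\partial f(y^r)$, and separate $-u^r$ from $\operatorname{cone}\bigcup_{t\in N}\partial g_t(y^r)$. This gives a unit vector $h^r$ with $f'(y^r;h^r)\ge0$ and $g_t'(y^r;h^r)\ge0$ for all $t\in N$. The directional derivative of a finite convex function is jointly upper semicontinuous [10, Theorem 24.5]. Hence any cluster point of $(h^r)$ is a nonzero solution of (4). □

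**Corollary 3.1** *Assume that LO holds on $V$. Let $D\subset W$ be finite, let $y\in U\cap E(D)$, and let $N\supset D$ be open. Then $y\in\operatorname{int}E(N)$, and system (4), with $y$ in place of $\bar x$, has only the zero solution. Moreover, $D\neq\emptyset$.*

*Proof* Apply Theorem 3.1 at the parameter $b(y,D)\in V$. If $D$ were empty, the choice $N=\emptyset$ would contradict Lemma 3.2(iv). □

*Remark 3.1* Lower semicontinuity at a single point does not imply ENC, even under LU and with $T$ finite. Take $f=\frac12\|\cdot\|^2$ in $\mathbb R^2$, with the constraints $x_1\le-1$ and $x_1\pm x_2\le-1$. Then (iii) holds at $\bar x=(-1,0)$, but $k(\bar b)=1$. This is why LO is required on a neighborhood.

*Remark 3.2* Nearly active indices, as in (4), were used by Helbig and Todorov [11] to study uniqueness in the linear case. The sets $E(C)$ are closely related to efficient sets in multiobjective optimization. For finitely many objectives, the boundaries of such sets are described through subproblems in [12, 13].

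## 4 Index Sets on Which Openness Implies ENC

**Definition 4.1** A compact metric space has the *dense minimizer property* (DM) if the local minimizers of every continuous real function on it form a dense set.

Local minimizers need not be strict. By Tietze's theorem, under DM every continuous real function on a nonempty open subset also has a local minimizer.

DM holds if every nonempty open set contains a nonempty clopen set, since we may minimize over the latter. This covers totally disconnected spaces (finite, countable, the Cantor set) and spaces with dense isolated points. DM fails if some open subset is homeomorphic to $\mathbb R^p$ with $p\ge1$.

**Lemma 4.1** *If $X$ and $Y$ have DM, then so does $X\times Y$.*

*Proof* Let $\psi$ be continuous on $X\times Y$, and let $A\subset X$ and $B\subset Y$ be nonempty open sets. Fix a countable base of $Y$. Consider the pairs $(K,K')$ of closures of nonempty basic sets such that $K\subset\operatorname{int}K'$ and $K'\subset B$.

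Each $\psi(s,\cdot)$ has a local minimizer in $B$. Therefore the countably many closed sets

$$\{s\in X\mid \min_K\psi(s,\cdot)=\min_{K'}\psi(s,\cdot)\}$$

cover $X$. By Baire's theorem, one of them contains a nonempty open set $A'\subset A$.

For the corresponding pair, the continuous function $s\mapsto\min_K\psi(s,\cdot)$ has a local minimizer $s_0\in A'$. Let $t_0$ minimize $\psi(s_0,\cdot)$ on $K$. For $s$ near $s_0$ and $t\in K'$,

$$\psi(s,t)\ge\min_{K'}\psi(s,\cdot)=\min_K\psi(s,\cdot)\ge\psi(s_0,t_0).\qquad\square$$

The next lemma produces all our examples with affine constraints.

**Lemma 4.2** *Let $t\mapsto a_t\in\mathbb R^n$ be continuous, and let $a_{t_1},\dots,a_{t_k}$ be linearly independent. Suppose that there are open sets $N_i\ni t_i$ such that $h=0$ is the only vector for which $t\mapsto\langle a_t,h\rangle$ touches zero in every $N_i$. Put*

$$f:=\tfrac12\|\cdot\|^2,\quad g_t:=\langle a_t,\cdot\rangle,\quad \bar x:=-\sum_{i=1}^ka_{t_i},\quad \bar b_t:=\langle a_t,\bar x\rangle+\prod_{i=1}^kd(t,t_i)^2.$$

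*Then LO holds at $\bar b$, and $k(\bar b)=k$.*

*Proof* Choose $e$ with $\langle a_{t_i},e\rangle=-1$ for all $i$. Then $\bar x+\theta e$ is a Slater point for small $\theta>0$. Since $f$ is strongly convex, LU follows. Lemma 2.1 gives $x(\bar b)=\bar x$, and linear independence gives $k(\bar b)=k$.

For $b$ near $\bar b$, write $-x(b)=\sum_{t\in D}\lambda_ta_t$, with $D\subset T_b(x(b))$ finite and all $\lambda_t>0$. We claim that $D$ meets every $N_i$ when $b$ is close enough to $\bar b$. Otherwise, there are $b^r\to\bar b$ whose sets $D^r$ miss a fixed $N_i$. Put $D':=\{t_j\mid j\ne i\}$. Lemma 3.1 gives $D^r\cup D'\to D'$, and Lemma 3.2(ii) gives $\bar x\in E(D')$. This contradicts $k(\bar b)=k$.

Now let $h$ solve (4) at $x(b)$, for some open $N\supset T_b(x(b))$. Then

$$0\le\langle x(b),h\rangle=-\sum_{t\in D}\lambda_t\langle a_t,h\rangle\le0.$$

Hence $t\mapsto\langle a_t,h\rangle$ touches zero at every point of $D$, and so $h=0$. Theorem 3.1, applied at each such $b$, yields LO. □

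**Theorem 4.1** *For a compact metric space $T$, the following statements are equivalent:*

(i) *$T$ has DM.*

(ii) *For every $n$ and every convex program (1) indexed by $T$, LO at $\bar b$ implies ENC at $(x(\bar b),\bar b)$.*

(iii) *The implication in (ii) holds for $n=3$, $f=\frac12\|\cdot\|^2$ and linear $g_t$.*

*Proof* The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose that a continuous function $\varphi$ has no local minimizer in a nonempty open set $G$. Then $G$ has no isolated points, so we can choose $t_1\ne t_2$ in $G$. Take open sets $N_i\subset G$ with $t_i\in N_i$ and with disjoint closures. By Tietze's theorem, there is a continuous $a:T\to\mathbb R^3$ such that

$$a_t=(1,0,\varphi(t)-\varphi(t_1))\ \text{ on }N_1,\qquad a_t=(0,1,\varphi(t_2)-\varphi(t))\ \text{ on }N_2.$$

If $t\mapsto\langle a_t,h\rangle$ touches zero in $N_1$, then $h_3\le0$. If it touches zero in $N_2$, then $h_3\ge0$. If it does both, then $h_3=0$, and consequently $h_1=h_2=0$. Lemma 4.2 gives a program satisfying LO with $k(\bar b)=2<3$.

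(i)⇒(ii). Assume DM and LO. Suppose that $\bar x\in E(D_0)$ for some $D_0\subset T_{\bar b}(\bar x)$ with $|D_0|<n$. We reach a contradiction in three steps.

*Step 1: A distance function.* Choose $\rho>0$ with $\overline B_{2\rho}(\bar x)\subset U$. By Lemma 3.2(iv), there is a point $z\in B_\rho(\bar x)\setminus E(D_0)$. For finite $D\subset W$, put

$$\psi(D):=\min\{\rho,d(z,E(D))\}.$$

The function $\psi$ is nonincreasing with respect to inclusion, and $\psi(\emptyset)=\rho$ by Corollary 3.1. By Lemma 3.2(ii)–(iii), $\psi$ is continuous, and the distance is attained whenever $\psi(D)<\rho$. In particular, $0<\psi(D_0)<\rho$.

Since $\psi(C)\ge\psi(C\cup D)$, continuity also gives

$$\theta<\psi(D)\ \Longrightarrow\ \psi>\theta\text{ on all finite subsets of some open set containing }D. \tag{5}$$

Using (5), fix an open set $N_0$, with $D_0\subset N_0\subset W$, on whose finite subsets $\psi$ is positive.

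*Step 2: An irredundant set of largest size.* Call a nonempty finite set $D\subset N_0$ *irredundant* if $\psi(D)<\psi(D')$ for every proper subset $D'$ of $D$. Every finite $C\subset N_0$ with $\psi(C)<\rho$ contains an irredundant set with the same value of $\psi$. By Carathéodory's theorem, applied at a nearest point to $z$, irredundant sets have at most $n$ elements.

Let $S=\{s_1,\dots,s_m\}$ be an irredundant set of largest cardinality. Choose $\theta$ with

$$\psi(S)<\theta<\min_i\psi(S\setminus\{s_i\}).$$

By continuity and (5), there are disjoint open sets $N_i\subset N_0$, with $s_i\in N_i$ for $i=1,\dots,m$, such that:

(a) $\psi(\{t_1,\dots,t_m\})<\theta$ whenever $t_i\in N_i$ for all $i$;

(b) every finite $C\subset N_1\cup\dots\cup N_m$ with $\psi(C)<\theta$ meets each of $N_1,\dots,N_m$.

*Step 3: Local minimization.* By Lemma 4.1, the function $(t_1,\dots,t_m)\mapsto\psi(\{t_1,\dots,t_m\})$ has a local minimizer $(t_1^*,\dots,t_m^*)$ in $N_1\times\dots\times N_m$. Say that it is a minimizer on $N_1'\times\dots\times N_m'$, where $N_i'\subset N_i$ is an open neighborhood of $t_i^*$.

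Put $D^*:=\{t_1^*,\dots,t_m^*\}$, and let $y$ be a nearest point to $z$ in $E(D^*)$. Then $y\in U$ and $y\ne z$. By Corollary 3.1, $E(\bigcup_iN_i')$ is a neighborhood of $y$, so it contains a point strictly closer to $z$. Hence there is an irredundant set $C\subset\bigcup_iN_i'$ with

$$\psi(C)<\psi(D^*)<\theta.$$

By (b), $C$ meets every $N_i'$. By the maximality of $m$, it has exactly one point in each. This contradicts the minimality of $(t_1^*,\dots,t_m^*)$. □

Together with Theorem 2.1, this shows that ENC and LO are equivalent on every index set with DM.

## 5 Affine Constraints Indexed by an Interval

An interval does not have DM. This section determines how far ENC can fail on it when the constraints are affine. The main ingredient is the following proposition, which requires no smoothness.

**Proposition 5.1** *Let $X$ be a real vector space of finite dimension at least $\max\{3k,1\}$, and let $a_1,\dots,a_k:[0,1]\to X$ be continuous. Then there is a nonzero linear functional $h$ on $X$ such that each $h\circ a_i$ touches zero at some point of $(0,1)$.*

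The idea is to shrink the arcs at different rates, so that each of them accounts for two dimensions after a linear rescaling. We measure this with maximal determinants, as in the classical construction of Auerbach bases.

*Proof* We use induction on $k$, the case $k=0$ being trivial. Let $k\ge1$. After composing with a linear surjection, we may assume that $\dim X=3k$. The proof has four steps.

*Step 1: Reduction.* Replace each arc by a nondegenerate subarc whose linear span has least dimension, reparametrized on $[0,1]$. Then all nondegenerate subarcs of $a_i$ span the same space $X_i$. Put $X_I:=\sum_{i\in I}X_i$.

Suppose that $\dim X_I<3|I|$ for some $I$. Then $\dim(X/X_I)>3(k-|I|)$, and the induction hypothesis applies to the remaining arcs in $X/X_I$. The resulting functional vanishes identically on the arcs indexed by $I$, and we are done.

So assume that $\dim X_I\ge3|I|$ for all $I$. By Rado's theorem, $X$ has a basis consisting of three vectors from each $a_i([0,1))$. Passing again to subarcs, we may assume that $a_i(0)$ is one of these three vectors. Let

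$$\pi:X\to Y:=X/\operatorname{span}\{a_1(0),\dots,a_k(0)\}$$

be the quotient map, and put $\gamma_i:=\pi\circ a_i$. Then $\dim Y=2k$ and $\gamma_i(0)=0$. Every nondegenerate subarc of $\gamma_i$ spans $\pi(X_i)$, and

$$\dim\pi(X_I)\ge2|I|\quad\text{for all }I. \tag{6}$$

*Step 2: Balancing the lengths.* Fix a determinant function on $Y$. Let $\mathcal M$ be the set of $m\in\mathbb Z_+^k$ with $\sum_im_i=2k$, and write $m(I):=\sum_{i\in I}m_i$.

For $\ell\in(0,1]^k$ and $m\in\mathcal M$, let $\Delta_m(\ell)$ be the largest absolute determinant of a system of $2k$ vectors in which $m_i$ vectors are taken from $\gamma_i([0,\ell_i])$, for each $i$. These functions are continuous, and their sum is positive by (6). Put

$$p_m(\ell):=\frac{\Delta_m(\ell)}{\sum_{m'\in\mathcal M}\Delta_{m'}(\ell)},\qquad \mu(\ell):=\sum_{m\in\mathcal M}p_m(\ell)\,m\in\mathbb R^k.$$

Cramer's rule gives the following fact.

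(C) If $p_m(\ell)>0$, any system attaining $\Delta_m(\ell)$ is a basis of $Y$. In this basis, all points of $\bigcup_j\gamma_j([0,\ell_j])$ have coordinates of modulus at most $1/p_m(\ell)$.

We claim that, for each $\varepsilon\in(0,1]$, the vector $(2,\dots,2)$ lies in the closure of $\mu((0,\varepsilon]^k)$. For $q\in\mathbb N$, consider the continuous map

$$\ell\mapsto\left(\frac{\varepsilon\, e^{-q\mu_i(\ell)}}{\sum_je^{-q\mu_j(\ell)}}\right)_{i=1}^k.$$

Since $0\le\mu_i\le2k$, it sends the compact convex set

$$\Big\{\ell\ \Big|\ \sum_i\ell_i=\varepsilon,\ \ \ell_i\ge\varepsilon e^{-2kq}/k\ \text{ for all } i\Big\}$$

into itself. Let $\ell^q$ be a fixed point. Along a subsequence, $\ell^q\to\ell^*$, $p_m(\ell^q)\to p_m^*$ and $\mu(\ell^q)\to\mu^*$. Put $I:=\{i\mid\ell_i^*>0\}$, which is nonempty. If $\mu_i^*>\mu_j^*$ for some $j$, the fixed point equation forces $\ell_i^q\to0$. Thus

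$$\mu_i^*=\min_j\mu_j^*\quad\text{for all }i\in I. \tag{7}$$

Fix $m$ with $p_m^*>0$, and take systems attaining $\Delta_m(\ell^q)$. We may assume that they converge. Their vectors coming from arcs outside $I$ tend to $0$. By (C), every $\gamma_i(t)$ with $i\in I$ and $t<\ell_i^*$ is then a linear combination of the limits of the other $m(I)$ vectors. Hence $m(I)\ge\dim\pi(X_I)\ge2|I|$.

Averaging over $m$ gives $\sum_{i\in I}\mu_i^*\ge2|I|$. By (7), $\min_j\mu_j^*\ge2$. Since $\sum_j\mu_j^*=2k$, we get $\mu^*=(2,\dots,2)$, which proves the claim.

*Step 3: Two independent vectors on each arc.* By Step 2, there are $\ell^r\in(0,1]^k$ with $\ell^r\to0$ and $\mu(\ell^r)\to(2,\dots,2)$. We pass to subsequences without further mention. Assume that $p_m(\ell^r)\to\bar p_m$, and let $\mathcal M^+:=\{m\mid\bar p_m>0\}$.

For $m\in\mathcal M^+$, let $B_m^r$ be a system attaining $\Delta_m(\ell^r)$. Fix $m^0\in\mathcal M^+$, and let $L^r:Y\to\mathbb R^{2k}$ be the coordinate map of the basis $B_{m^0}^r$. By (C), the sets $L^r\gamma_i([0,\ell_i^r])$ are uniformly bounded. We may therefore assume that each system $L^rB_m^r$ converges. Its limit is a basis, because its absolute determinant is $\bar p_m/\bar p_{m^0}>0$.

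Let $Z_i$ be the set of those vectors of the limit bases that come from the $i$th arc. For each $I$ we have $\sum_m\bar p_m\,m(I)=2|I|$, so some $m\in\mathcal M^+$ satisfies $m(I)\ge2|I|$. Hence

$$\dim\operatorname{span}\bigcup_{i\in I}Z_i\ge2|I|.$$

By Rado's theorem, $\mathbb R^{2k}$ has a basis with two vectors from each $Z_i$. Consequently, there are parameters $0<u_i^r<v_i^r\le\ell_i^r$ such that the $2k$ vectors $L^r\gamma_i(u_i^r)$, $L^r\gamma_i(v_i^r)$ converge to a basis.

For large $r$, define a linear functional $\eta^r$ on $Y$ by

$$\eta^r(\gamma_i(u_i^r))=-1,\qquad\eta^r(\gamma_i(v_i^r))=0,\qquad i=1,\dots,k. \tag{8}$$

The functionals $\eta^r\circ(L^r)^{-1}$ converge. So there is a constant $K$, independent of $r$, such that

$$|\eta^r(\gamma_i(t))|\le K\quad\text{for all $i$ and all }t\in[0,v_i^r]. \tag{9}$$

*Step 4: Adjusting the minimum values.* Choose linear functionals $\xi_j$ on $X$ with $\xi_j(a_i(0))=\delta_{ij}$. For $\alpha\in[0,K+1]^k$, put

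$$h_\alpha:=\eta^r\circ\pi+\sum_j\alpha_j\xi_j.$$

Since $v_i^r\to0$, we can fix $r$ so large that, for all $\alpha$, all $i$ and all $t\in[0,v_i^r]$,

$$|h_\alpha(a_i(t))-\eta^r(\gamma_i(t))-\alpha_i|\le\tfrac13. \tag{10}$$

Let $\Lambda_i(\alpha)$ be the minimum of $h_\alpha\circ a_i$ on $[0,v_i^r]$. By (8)–(10), $\Lambda_i(\alpha)<0$ if $\alpha_i=0$, and $\Lambda_i(\alpha)>0$ if $\alpha_i=K+1$. The Poincaré–Miranda theorem provides $\alpha$ with $\Lambda(\alpha)=0$.

By (8) and (10), $h_\alpha\circ a_i$ is at most $\alpha_i-\frac23$ at $u_i^r$, and at least $\alpha_i-\frac13$ at $0$ and at $v_i^r$. Hence $h_\alpha\ne0$, and the minimum value $0$ is attained in $(0,v_i^r)$. □

**Theorem 5.1** *Let $T$ be a nondegenerate compact interval.*

(i) *If $f$ is convex, all $g_t$ are affine, and LO holds at $\bar b$, then*

$$k(\bar b)\le n\le3k(\bar b)-1.$$

(ii) *For all integers $k,n$ with $1\le k\le n\le3k-1$, there is such a program satisfying LO with $k(\bar b)=k$. One can take $f=\frac12\|\cdot\|^2$ and constraint data that are polynomial in $t$.*

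*Proof* (i) Let $a_t$ be the gradient of $g_t$, and put $k:=k(\bar b)$. Choose active indices $t_1,\dots,t_k$ with $\bar x\in E(\{t_1,\dots,t_k\})$. By Lemma 3.2(iii), there are nondegenerate compact intervals $J_i\subset W$, with $t_i\in J_i$, such that

$$U\cap E(\{s_1,\dots,s_k\})\ne\emptyset\quad\text{whenever }s_i\in J_i\text{ for all }i.$$

Suppose that $n\ge3k$. Proposition 5.1 provides $h\ne0$ such that $t\mapsto\langle a_t,h\rangle$ touches zero at an interior point $s_i$ of each $J_i$. Take $y\in U\cap E(\{s_1,\dots,s_k\})$. Some $u\in\partial f(y)$ is a linear combination of the vectors $a_{s_i}$, so

$$f'(y;h)\ge\langle u,h\rangle=0.$$

Also, $g_t'(y;h)=\langle a_t,h\rangle\ge0$ for all $t$ near $\{s_1,\dots,s_k\}$. This contradicts Corollary 3.1.

(ii) First let $n=3k-1$, and denote the unit coordinate vectors by $e_j$. Put $w_i:=e_{2k+i}$ for $i<k$, and $w_k:=-\sum_{i<k}w_i$. Fix distinct interior points $t_1,\dots,t_k$ of $T$. Hermite interpolation gives a polynomial curve $a$ with

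$$a(t_i)=e_i,\qquad a'(t_i)=e_{k+i},\qquad a''(t_i)=w_i.$$

We claim that sufficiently small neighborhoods of the points $t_i$ satisfy the hypothesis of Lemma 4.2. Otherwise, there are unit vectors $h^r\to h$ such that $\langle a(\cdot),h^r\rangle$ touches zero at points $s_i^r\to t_i$. Passing to the limit in the first- and second-order conditions, we obtain

$$\langle e_i,h\rangle=\langle e_{k+i},h\rangle=0,\qquad\langle w_i,h\rangle\ge0,\qquad i=1,\dots,k.$$

Since $\sum_iw_i=0$, all the inequalities are equalities. Hence $h=0$, a contradiction.

For $k\le n<3k-1$, keep only the first $n$ components of this curve. The hypothesis of Lemma 4.2 is inherited, as one sees by padding $h$ with zeros. □

*Remark 5.1* For $a_t=(1,t,\dots,t^{n-1})$, the polynomial $\prod_i(t-t_i)^2$ and Corollary 3.1 show that LO forces $n\le2k(\bar b)$. The additional $k-1$ dimensions in Theorem 5.1 arise because the curvatures at different active indices can oppose one another.

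## 6 Programs with One Active Index and the Role of Lipschitz Continuity

We first show that neither affinity nor the one-dimensional index set can be dropped from Theorem 5.1(i). Part (iii) below shows, in addition, that LO, Lipschitz stability and independence of $c$ do not jointly imply ENC.

**Theorem 6.1** *For every $n\ge2$, each of the following classes contains a program satisfying LO with $k(\bar b)=|T_{\bar b}(\bar x)|=1$:*

(i) *$T=[-1,1]$, $f$ is linear, and $(t,x)\mapsto g_t(x)$ is real analytic.*

(ii) *$T$ is the closed unit disc, $f=\frac12\|\cdot\|^2$, and the $g_t$ are linear.*

(iii) *$T$ is the closed unit disc, $f$ is linear, and the $g_t$ are piecewise affine. Moreover, $\mathcal F^*$ is single-valued, Lipschitz and independent of $c$ near $(0,\bar b)$.*

*Proof* (i) Take

$$f(x):=x_n,\qquad g_t(x):=\sum_{j=1}^{n-1}\cosh(j(x_j-t))-x_n,\qquad\bar b_t:=g_t(0)+t^2.$$

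Eliminating $x_n$ leaves the minimization of a strongly convex function of $x_1,\dots,x_{n-1}$. Hence the solution is unique for every $b$. By Lemma 2.1, $\bar x=0$, and its active set is $\{0\}$.

Let $b$ be so close to $\bar b$ that the active set at $x:=x(b)$ lies in $(-1,1)$. The KKT conditions give a finite set $D$ of active indices and multipliers $\lambda_t>0$ with

$$\sum_{t\in D}\lambda_t=1,\qquad\sum_{t\in D}\lambda_t\sinh(j(x_j-t))=0,\quad j=1,\dots,n-1. \tag{11}$$

Let $h$ solve (4) at $x$, and put $\varphi(t):=\sum_{j<n}jh_j\sinh(j(x_j-t))$. Then $\varphi\ge h_n\ge0$ near $D$. The identity $\sinh(\alpha+\beta)+\sinh(\alpha-\beta)=2\cosh\beta\sinh\alpha$ and (11) yield

$$\sum_{t\in D}\lambda_t\big(\varphi(t+\tau)+\varphi(t-\tau)\big)=0\quad\text{for all }\tau.$$

Therefore $h_n=0$, and $\varphi$ vanishes near $D$. The functions $e^{\pm jt}$ are linearly independent on every interval, so $h=0$. Theorem 3.1 gives LO.

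(ii) Regard $T$ as a subset of $\mathbb C$, and put $a_t:=(1,\operatorname{Re}t,\dots,\operatorname{Re}t^{n-1})$. The function $t\mapsto\langle a_t,h\rangle$ is harmonic. If it touches zero in the open disc, then it vanishes identically, and so $h=0$. Apply Lemma 4.2 with $k=1$ and $t_1=0$.

(iii) Let $v_1,\dots,v_n$ be distinct unit vectors in $\mathbb R^2$, and take

$$f(x):=-\sum_{j=1}^nx_j,\qquad g_t(x):=\max_j\,(x_j+\langle v_j,t\rangle),\qquad\bar b_t:=2\|t\|.$$

For $\|c\|<1$ and every $b$, the unique solution of $\mathrm P(c,b)$ is given by

$$x_j(b)=\min_{t\in T}\,(b_t-\langle v_j,t\rangle).$$

This is Lipschitz in $b$ and independent of $c$. We have $\bar x=0$ and $T_{\bar b}(0)=\{0\}$.

Let $b$ be so close to $\bar b$ that all active indices at $x:=x(b)$ lie in the open disc, and let $h$ solve (4) at $x$. Fix $j$, and choose $s$ attaining the minimum that defines $x_j(b)$. Then $s$ is active, and the $j$th piece attains the maximum in $g_s(x)$.

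At $t=s+\tau v_j$, with $\tau>0$ small, the $j$th piece is the only one attaining the maximum. Thus $h_j=g_t'(x;h)\ge0$. This holds for every $j$, while $f'(x;h)=-\sum_jh_j\ge0$. Hence $h=0$, and Theorem 3.1 gives LO. □

Nondifferentiability is essential in (iii). For differentiable constraints, openness and Lipschitz continuity together characterize ENC on every index set.

**Theorem 6.2** *Let $T$ be any compact metric space, let $f$ be convex, and let all $g_t$ be convex and differentiable. Let $\bar x\in\widetilde{\mathcal F}(\bar b)$. Then ENC holds at $(\bar x,\bar b)$ if and only if LO holds at $\bar b$ and $x(\cdot)$ is Lipschitz near $\bar b$.*

*Proof* Necessity follows from Theorem 2.1. Conversely, assume that $x(\cdot)$ is open and $L$-Lipschitz on $V$. Suppose that $\bar x\in E(D)$ for some $D\subset T_{\bar b}(\bar x)$ with $|D|<n$.

Choose a unit vector $h$ orthogonal to $\nabla g_t(\bar x)$ for all $t\in D$, and choose $\eta>0$ with $L\eta<1$. There is $\tau_0>0$ such that

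$$g_t(\bar x\pm\tau_0h)-g_t(\bar x)<\eta\tau_0$$

for all $t\in D$. By continuity, these inequalities hold on an open set $N$ with $D\subset N\subset W$. By convexity,

$$|g_t(\bar x+\tau h)-g_t(\bar x)|\le\eta\tau\quad\text{for }t\in N\text{ and }0<\tau\le\tau_0. \tag{12}$$

By Corollary 3.1, for small $\tau>0$ the point $y:=\bar x+\tau h$ lies in $U\cap E(C)$ for some finite $C$ with $D\subset C\subset N$. Put $b^0:=b(\bar x,C)$ and $b^1:=b(y,C)$, and define

$$\hat b^0:=\max\{b^0,b^1-\eta\tau\},\qquad\hat b^1:=\max\{b^1,b^0-\eta\tau\}.$$

Both functions lie pointwise between $b^0$ and $b^1$, so they belong to $V$. Moreover, $\|\hat b^1-\hat b^0\|_\infty\le\eta\tau$.

For $i=0,1$ we have $\hat b^i\ge b^i$, with equality on $C$ by (12). Lemma 2.1 then gives $x(\hat b^0)=\bar x$ and $x(\hat b^1)=y$. Hence $\tau\le L\eta\tau$, a contradiction. □

*Remark 6.1* In particular, $x(\cdot)$ is not Lipschitz near $\bar b$ in Theorem 6.1(i)–(ii), nor in Theorem 5.1(ii) when $k<n$. We do not know the least value of $k(\bar b)$ for nondifferentiable constraints on an interval when both LO and Lipschitz continuity are imposed.
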